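# Attractors of Modern Hopfield Networks with Tree-Structured Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modern Hopfield networks are expected to turn correlations among their memories into a hierarchy of attractors. We prove when this holds and solve the regular hierarchical model. If the squared distances between the $K$ patterns form a tree metric, then for every bias and temperature the attractors occupy disjoint parts of the tree, and any two differ across a single cut. Among pattern sets without obtuse angles, which include all binary ones, no others have hierarchical attractors for every bias and temperature. On a tree, fewer than $10K/\gamma$ attractors have relaxation rate at least $\gamma$, and this bound tolerates errors of $\gamma/(3\beta)$ in the squared distances. For regular hierarchies without bias, of any depth and with any increasing overlaps, we find all attractors at all inverse temperatures $\beta$. Each node carries at most one, on an interval of $\beta$ given by a scalar recursion. For constant branching and infinite depth, we determine the stable levels up to boundary cases. For strictly concave overlap profiles they form a band around the single level selected by a Maxwell construction.

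---

Modern Hopfield networks (MHNs) retrieve a memory by moving toward a softmax-weighted average of the stored patterns [1]. Their energy also appears in diffusion models [2] and in models of cell identity [3]. In these applications the attractors that mix several patterns are as important as the patterns themselves, since they represent prototypes or progenitor cell types. One would like to know whether these mixtures follow the organization of the data, and whether unrelated mixtures can be stable too.

Schimmenti and Ciarchi [4] recently approached this question through a convex-dual functional. They derived a stability criterion and local normal forms, and found numerically that the attractors resemble a hierarchical clustering of the patterns. For hierarchical Gram matrices they compared trial states that are uniform on one block, which led to a Maxwell construction for the selected level. Except for the uniform state, these trial states are not fixed points, and comparing them does not decide which attractors exist.

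Complete descriptions are known in small or very symmetric cases. Equidistant patterns give the Curie–Weiss–Potts model, whose local minima are classified in zero field [5,6] and, for three states, in every field [7]. The attractors are also the modes of an isotropic Gaussian mixture. For three arbitrary patterns, the sharp bound of four modes was obtained only recently [8]. In general the number of modes is finite [9], but it can grow like $K^{1.26}$ [10]. Hierarchical memories have a long history in binary networks [11,12], and Cowsik and Sriram [13] have analyzed the stability of prototypes for polynomial activations. That analysis tests given candidate states and does not list all attractors.

In this work we start from an arbitrary stable fixed point and derive its structure. On a tree, the stability criterion becomes a Poincaré inequality, which assigns a location to each attractor. This gives a characterization of tree metrics and a count that is linear in $K$ at a fixed relaxation rate. For regular hierarchies without bias, a convexity property that passes from each level to the next then gives every branch of attractors. All proofs are in the Supplementary Information.

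## I. Convex-dual formulation and stability

Let $\xi_1,\dots,\xi_K\in\mathbb R^N$ be distinct patterns, $K\ge2$, forming the rows of $\Xi$. Put $G=\Xi\Xi^\top$ and $D_{\mu\nu}=\|\xi_\mu-\xi_\nu\|^2$. For $\beta>0$ and a bias $a\in\mathbb R^K$, the dynamics is

$$\dot x=\Xi^\top\operatorname{softmax}\big(\beta(\Xi x+a)\big)-x. \tag{1}$$

Its fixed points correspond, through $x=\Xi^\top w$, to the solutions of $w=\operatorname{softmax}(\beta(Gw+a))$. These are the critical points on the simplex of

$$\Phi_\beta(w)=\tfrac12w^\top Gw+a^\top w+\beta^{-1}H(w),$$

where $H$ is the Shannon entropy. With $F=\operatorname{diag}(w)-ww^\top$, stability is governed by [4]

$$\rho(w)=\beta\lambda_{\max}(\Xi^\top F\Xi)=\beta\max_{z\ne0,\ \sum z_\mu=0}\frac{z^\top Gz}{\sum_\mu z_\mu^2/w_\mu}. \tag{2}$$

We call a fixed point an *attractor* if $\rho<1$ and *weakly stable* if $\rho\le1$. Every local maximum of $\Phi_\beta$, degenerate or not, is weakly stable. The *gap* $1-\rho$ is the slowest relaxation rate of Eq. (1) at the fixed point.

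## II. Tree-structured patterns

Let $\mathcal T$ be a finite tree with positive edge lengths, viewed as a union of segments with path distance $d$. It has $K$ marked points, which include all its leaves. Its *vertices* are the marked points and the branching points, so there are at most $2K-2$ vertices and $2K-3$ edges. A *branch at* $p\in\mathcal T$ is a connected component of $\mathcal T\setminus\{p\}$.

The patterns form a *tree ensemble* if $D_{\mu\nu}=d(\mu,\nu)$ for such a tree. Examples are orthogonal patterns of any norms, and Gram matrices built from nested blocks of any sizes with increasing overlaps. The *core* $C(w)$ of a fixed point is the set of $p\in\mathcal T$ such that

$$\beta\sum_\mu w_\mu\big(f(\mu)-f(p)\big)^2\le\int_{\mathcal T}f'^2 \tag{3}$$

for every continuous piecewise affine function $f$ on $\mathcal T$.

**Theorem 1 (attractors lie on the tree).** *Consider a tree ensemble with any bias and any $\beta>0$.*

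1. *The core of a weakly stable fixed point is nonempty, closed and connected.*
2. *If $w\ne w'$ are weakly stable, there are a point $p$ and two different branches $B\supset C(w)$ and $B'\supset C(w')$ at $p$ such that $w_\mu>w'_\mu$ on $B$, $w_\mu<w'_\mu$ on $B'$, and $w_\mu=w'_\mu$ elsewhere. In particular the cores are disjoint.*
3. *The core of an attractor with gap at least $1/2$ contains a vertex. There are at most $2K-2$ such attractors.*

The core is a version of Fiedler's characteristic vertex of a weighted tree [14,15]. Here the weights depend on the fixed point, and the nonlinear equation forces different fixed points to have different locations.

To state a converse, define the *contrast* of two distinct attractors as the pair of sets $\{\mu:w_\mu>w'_\mu\}$ and $\{\mu:w_\mu<w'_\mu\}$. Two contrasts *cross* if each set of the first meets each set of the second. Call a network *hierarchical* if no two of its contrasts cross. This definition does not refer to any tree.

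**Theorem 2 (only trees are always hierarchical).** *Suppose that no three patterns form an obtuse angle, that is, $D$ satisfies the triangle inequality. Then the network is hierarchical for every bias and every $\beta$ if and only if the patterns form a tree ensemble. Otherwise there is a bias for which two contrasts cross at all sufficiently large $\beta$.*

The hypothesis holds for all binary patterns, where $D$ is a multiple of the Hamming distance. The next result applies to data that are only approximately tree-like.

**Theorem 3 (linear count).** *Let $0<\gamma<1$. Suppose that for some marked tree*

$$\max_{\mu,\nu}|D_{\mu\nu}-d(\mu,\nu)|\le\frac{\gamma}{3\beta}.$$

*Then for every bias there are fewer than $10K/\gamma$ attractors with gap at least $\gamma$.*

For example, generate patterns by adding an independent Gaussian increment of covariance $(\text{length}/N)\,I_N$ along each edge of $\mathcal T$. Each $ND_{\mu\nu}/d(\mu,\nu)$ is then chi-square with $N$ degrees of freedom. By a union bound, the hypothesis holds with probability at least $1-1/K$ once $N\ge C(1+\beta\operatorname{diam}\mathcal T/\gamma)^2\log K$, for an absolute constant $C$.

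Some hypothesis on $D$ is necessary. Products of equilateral triangles have $3^n$ patterns and $4^n$ attractors with a gap independent of $n$ [10].

## III. Regular hierarchies

We now take the hierarchical ensemble of Ref. [4], with $a=0$. The patterns are the leaves of a rooted tree of depth $L$, in which each node of level $l-1$ has $b_l\ge2$ children. We identify a node of level $l$ with its block of $N_l=b_{l+1}\cdots b_L$ patterns. We set $G_{\mu\nu}=q_l$ when the smallest block containing $\mu$ and $\nu$ has level $l$, where $q_0<\dots<q_L$.

This is a tree ensemble, in which the edges entering level $l$ have length $\Delta_l=q_l-q_{l-1}$. Define

$$R_l=\sum_{r\ge l}\Delta_r\frac{N_r}{N_l}.$$

For $0\le Z\le1/e$, let $T(Z)\le1$ be the smaller solution of $Te^{-T}=Z$.

Fix a node $v$ of level $k\ge1$, with ancestors $v_0\supset\dots\supset v_k=v$. For $s>1/R_k$, start from $M_k=s$ and $Z_k=R_ks\,e^{-R_ks}$, and iterate toward the root:

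$$M_{l-1}=M_l+\frac{b_l-1}{R_l}\,T(Z_l),\qquad Z_{l-1}=\frac{b_lR_{l-1}}{R_l}\,Z_l\,e^{-\Delta_{l-1}M_{l-1}}. \tag{4}$$

The first equation is used for $l=k,\dots,1$ and the second for $l=k,\dots,2$. Let $w^{v,s}$ give weight $M_l/M_0$ to each $v_l$, and be uniform on $v$ and on each shell $v_{l-1}\setminus v_l$. Put $s_k^+=1/(R_k-\Delta_k)$, which is infinite for $k=L$.

**Theorem 4 (all attractors of a regular hierarchy).** *Let $a=0$, and let the depth, the branching numbers and the increasing overlaps be arbitrary.*

1. *The uniform state is an attractor exactly when $\beta<b_1/R_1$, and is weakly stable exactly when $\beta\le b_1/R_1$.*
2. *The state $w^{v,s}$ is a fixed point at $\beta=M_0(s)$. Its components are largest on $v$ and decrease strictly from shell to shell. The set of $s$ at which all $M_l'(s)$ are positive is a half-line $(s_k^-,\infty)$. The state is an attractor exactly when $s_k^-<s<s_k^+$, and is weakly stable exactly when $s_k^-\le s\le s_k^+$.*
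3. *There are no other weakly stable fixed points.*
4. *Suppose $s_k^-<s_k^+$. If $k<L$, stability is lost at $s_k^+$ to the modes that distinguish the children of $v$. At $s_k^-$ the branch either turns in a fold, with $M_0'=0<M_0''$, or emerges continuously from the state of the parent. The second alternative requires $b_k=2$.*

Since $M_0$ increases on $(s_k^-,\infty)$, **each node carries at most one weakly stable fixed point at any $\beta$**. It carries an attractor on the open, possibly empty, interval $M_0((s_k^-,s_k^+))$. We assign the uniform state to the root.

The number of attractors is thus at most the number of nodes, which is less than $2K$. At every depth there are hierarchies in which all nodes carry attractors at once. For $L=2$, the theorem shows that the three types of state proposed in Ref. [4] are the only ones, once their tails are included.

The classification also justifies the layer free energy of Ref. [4]. Let $\Phi_l$ be the value of $\Phi_\beta$ at the distribution that is uniform on one block of level $l$.

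**Theorem 5 (Maxwell construction).** *For every regular hierarchy with $a=0$ and every $\beta$,*

$$0\le\max_w\Phi_\beta(w)-\max_l\Phi_l\le\frac{\log(3+2\sqrt2)}{\beta}.$$

## IV. Continuum limit

Let $b_l=b$ and $q_l=q(l/L)$, where $q\in C^1[0,1]$ and $q'>0$. The entropy is of order $L$, so we set $\beta=L\hat\beta$ with $\hat\beta$ fixed. Near a given level, Eq. (4) approaches the recursion

$$X_{n+1}=X_n+\frac{(b-1)^2}{b}T(Y_n),\qquad Y_{n+1}=bY_ne^{-X_{n+1}}, \tag{5}$$

started from $X_0=t(b-1)/b$ and $Y_0=te^{-t}$, with $t\ge1$. Let $\kappa(t)=\lim_nX_n(t)$. Let $t_-$ be the least $t\ge1$ such that every $X_n$ is nondecreasing on $[t,\infty)$. Define $\kappa_-=\kappa(t_-)$ and $\kappa_+=\kappa(b)$.

**Theorem 6 (stable levels at infinite depth).** *These constants are well defined and satisfy*

$$\log b<\kappa_-\le2\log b<\kappa_+,\qquad\kappa_+>b-1.$$

*Let $a=0$, $L\to\infty$ and $k/L\to\sigma\in(0,1)$. The nodes of level $k$ carry attractors for all large $L$ if*

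$$\kappa_-<\hat\beta q'(\sigma)<\kappa_+ \tag{6}$$

*and*

$$\hat\beta\,[q(\sigma)-q(u)]>(\sigma-u)\log b\quad\text{for all }0\le u<\sigma. \tag{7}$$

*Conversely, if they carry weakly stable fixed points for infinitely many $L$, then (6) and (7) hold with non-strict inequalities.*

*If $q$ is strictly concave and $\hat\beta q'(\sigma)=2\log b$, the level of any global maximizer of $\Phi_\beta$, divided by $L$, tends to $\sigma$.*

For concave $q$, condition (6) implies (7). When the equilibrium level lies in the interior, a positive fraction of all levels is therefore stable simultaneously. An attractor followed toward larger $\beta$ survives until $\hat\beta q'(\sigma)$ reaches $\kappa_+$, strictly after it has ceased to be the equilibrium. This hysteresis resembles front pinning on lattices [16], and it does not disappear with depth.

The continuum limit in Ref. [4] treats the block size as a smooth function of the level. Its stationarity condition, evaluated at branching $b$, would give $2(b-1)$ in place of $2\log b$. The two agree only in the formal limit $b\to1$.

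## V. Discussion and Outlook

The results give a precise form to the idea that an MHN represents the hierarchy of its memories. For non-obtuse patterns, this holds at every bias and temperature exactly when the squared distances come from a tree. In a regular hierarchy without bias, the attractors are indexed by nodes, and no mixture of unrelated blocks is stable. The Maxwell construction gives the equilibrium free energy up to a universal constant over $\beta$, while the metastable states obey the wider criterion of Theorem 6.

Two questions remain open. For irregular or biased trees, we have not removed the factor $1/\gamma$ from Theorem 3. We have also not determined where the dynamics goes once an attractor disappears. Theorem 4 lists the possible stable destinations in a regular hierarchy, but does not show that the one reached is a descendant.

---

# Supplementary Information

## I. Useful identities and notation

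Functions on $\mathcal T$ are continuous and piecewise affine. Write $\mathcal E(f,g)=\int f'g'$, $\mathcal E(f)=\mathcal E(f,f)$ and $z(S)=\sum_{\mu\in S}z_\mu$. For a vector $z$ of zero sum, define

$$Uz(p)=-\tfrac12\sum_\mu d(p,\mu)z_\mu.$$

The slope of $Uz$ from a point into a branch $B$ at that point is $z(B)$. Integrating $f'$ along paths from a fixed origin gives

$$\mathcal E(Uz,f)=\sum_\mu z_\mu f(\mu). \tag{S1}$$

For any patterns, $Gz$ and $-\frac12Dz$ differ by a constant vector, so $z^\top Gz=-\frac12z^\top Dz$. By (S1), $-\frac12z^\top dz=\sup_f(\sum z_\mu f(\mu))^2/\mathcal E(f)$. Exchanging two suprema gives, for any positive probability vector $w$,

$$\rho_{\mathcal T}(w):=\beta\max_{\sum z_\mu=0}\frac{-\frac12z^\top dz}{\sum z_\mu^2/w_\mu}=\beta\sup_f\frac{\operatorname{Var}_wf}{\mathcal E(f)}. \tag{S2}$$

For a tree ensemble, $\rho=\rho_{\mathcal T}$.

Let $S$ be a subtree with a base point $o$, and let $g(\mu,\nu)$ be the length of $[o,\mu]\cap[o,\nu]$. This is the Gram matrix of the functionals $f'\mapsto f(\mu)-f(o)$. For positive weights $m$ on the marked points of $S$, it follows that

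$$\lambda_{\max}\big(g\operatorname{diag}(m)\big)=\sup_{f(o)=0}\frac{\sum_{\mu\in S}m_\mu f(\mu)^2}{\int_Sf'^2}. \tag{S3}$$

The following lemma is a form of the Fiedler theory of trees [14,15].

**Lemma S1.** *If $\rho_{\mathcal T}(w)\le r$, there is a point $p$ such that $\beta\sum_\mu w_\mu(f(\mu)-f(p))^2\le r\,\mathcal E(f)$ for all $f$.*

*Proof.* Call a branch *heavy* if some $f$ vanishing outside it has $\beta\sum w_\mu f(\mu)^2>r\mathcal E(f)$. Two heavy branches cannot be disjoint, because a combination of their test functions with zero mean would contradict (S2).

Pairwise intersecting compact subtrees have a common point, by the Helly property of trees. Let $p$ lie in the closures of all heavy branches. Suppose a branch at $p$ were heavy, with test function $f$. For small $\epsilon>0$, the function $(|f|-\epsilon)_+$ still satisfies the strict inequality and vanishes near $p$. It makes a smaller branch heavy, and the closure of that branch omits $p$, a contradiction.

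Thus no branch at $p$ is heavy. Splitting $f-f(p)$ over the branches at $p$ proves the lemma. ∎

From now on, "heavy" refers to $r=1$. A point belongs to the core exactly when no branch at that point is heavy. Every heavy branch contains the whole core.

## II. Tree ensembles

### A. Proof of Theorem 1

The core is nonempty by Lemma S1, and it is closed by (3). If $p$ lies between two core points, each branch at $p$ omits one of them and so is not heavy. This proves part 1.

Let $w\ne w'$ be weakly stable and put $z=w'-w$. By the fixed-point equation, we can add a constant to $\beta Uz$ to obtain a function $\psi$ with $\psi(\mu)=\log(w'_\mu/w_\mu)$. It takes both signs.

Let $P$ be a connected component of $\{\psi>0\}$, and put $f=\psi\mathbf 1_P$. We test the equation with $f$, a classical device for stable solutions of elliptic equations [17]. By (S1) and the inequality $1-e^{-x}<x$ for $x>0$,

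$$0<\mathcal E(f)=\beta\sum_{\mu\in P}w'_\mu\big(1-e^{-\psi(\mu)}\big)\psi(\mu)<\beta\sum_\mu w'_\mu f(\mu)^2. \tag{S4}$$

By (3), $f$ cannot vanish at a point of $C(w')$. So every component $P$ contains $C(w')$, and $\{\psi>0\}$ is connected. In the same way, $\{\psi<0\}$ is connected and contains $C(w)$.

Choose a zero $p$ of $\psi$ on a path joining these two sets. They lie in different branches $B'$ and $B$ at $p$. Hence $z\ge0$ on $B'$, $z\le0$ on $B$, and $z=0$ elsewhere.

Moving away from $p$ inside $B'$, the slope of $\psi$ is $\beta$ times the $z$-mass lying ahead. It is nonnegative, and initially it equals $\beta z(B')>0$. Therefore $\psi>0$ throughout $B'$. Likewise $\psi<0$ throughout $B$. This proves part 2.

For part 3, choose a median vertex, at which every branch has weight at most $1/2$. If $f$ vanishes outside one such branch, Cauchy–Schwarz gives $\operatorname{Var}_wf\ge\frac12\sum w_\mu f(\mu)^2$. So no branch at this vertex is heavy when $\rho\le1/2$. The count follows because the cores are disjoint. ∎

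### B. Proof of Theorem 2

In a tree ensemble, consider two contrasts, cut at points $p$ and $p'$ as in Theorem 1. At least one of the two branches defining the first contrast omits $p'$. That branch lies within a single branch at $p'$, so the contrasts do not cross.

For the converse we use Buneman's theorem [18]. It states that a finite metric is the distance between marked points of a tree if and only if, for every four points, the largest of the three sums over perfect matchings is attained at least twice. If the patterns do not form a tree ensemble, we can therefore label four of them so that

$$D_{13}+D_{24}>\max(D_{12}+D_{34},\ D_{14}+D_{23}).$$

Put $c_\mu=2a_\mu+\|\xi_\mu\|^2$. The fixed-point equation becomes $w_\mu\propto\exp[\frac\beta2(c_\mu-(Dw)_\mu)]$. Choose $c_1=0$ and

$$c_2\in(D_{14}-D_{24},\ D_{13}-D_{23}),\qquad c_4\in(D_{12}-D_{24},\ D_{13}-D_{34}). \tag{S5}$$

Both intervals are nonempty. The triangle inequality gives $|c_2|<D_{12}$ and $|c_4|<D_{14}$. It also shows that the two left endpoints differ by at most $D_{24}$. Raising the smaller endpoint by $2\epsilon$ and the other by $\epsilon$, for small $\epsilon>0$, we obtain $|c_2-c_4|<D_{24}$ as well. Take all other $c_\mu$ very negative.

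Then $c_\mu-D_{\mu i}<c_i$ for $i\in\{1,2,4\}$ and $\mu\ne i$. On a small neighborhood of the $i$th corner of the simplex, the softmax map tends to that corner and its derivative tends to zero as $\beta\to\infty$. The contraction principle gives attractors $w^i$ with

$$\frac2\beta\log w^i_\mu\longrightarrow c_\mu-D_{\mu i}-c_i.$$

By (S5), for large $\beta$ the contrast of $w^1,w^2$ separates $\{1,4\}$ from $\{2,3\}$. The contrast of $w^1,w^4$ separates $\{1,2\}$ from $\{3,4\}$. These contrasts cross. ∎

### C. Proof of Theorem 3

For two distinct attractors $w,w'$, put $z=w'-w$, $\ell_\mu=\log(w'_\mu/w_\mu)$ and $m_\mu=z_\mu/\ell_\mu$, with $m_\mu=w_\mu$ if $\ell_\mu=0$. This is the logarithmic mean, so $0<m_\mu\le(w_\mu+w'_\mu)/2$.

**Lemma S2.** *For arbitrary patterns, two distinct attractors with gap at least $\gamma$ satisfy $\|z\|_1\ge\gamma$.*

*Proof.* Let $J=\sum z_\mu\ell_\mu>0$. Since $\ell=\beta Gz+\text{const}$, we have $J=\beta\|\Xi^\top z\|^2$. By (2), the variance of $\ell$ under either $w$ or $w'$ is at most $(1-\gamma)J$. The two means of $\ell$ have opposite signs and differ by $J$. Hence

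$$J=\sum m_\mu\ell_\mu^2\le(1-\gamma)J+J^2/2,$$

so $J\ge2\gamma$. Let $c$ be the midpoint of the two means. Cauchy–Schwarz gives

$$J^2=\Big(\sum z_\mu(\ell_\mu-c)\Big)^2\le\|z\|_1\sum(w_\mu+w'_\mu)(\ell_\mu-c)^2\le\|z\|_1\big(2(1-\gamma)J+J^2/2\big).$$

Thus $\|z\|_1\ge2\gamma/(2-\gamma)\ge\gamma$. ∎

Put $\epsilon=\gamma/6$ and $r=1-\gamma+\epsilon$. For every vector $x$ and every positive probability vector $w$,

$$\tfrac\beta2|x^\top(D-d)x|\le\epsilon\|x\|_1^2\le\epsilon\sum x_\mu^2/w_\mu.$$

So each attractor with gap at least $\gamma$ has $\rho_{\mathcal T}\le r$. Assign it to a closed edge containing a point given by Lemma S1.

Suppose $w$ and $w'$ are assigned to the same edge $e$. Removing the interior of $e$ leaves two subtrees $S_1,S_2$. At the marked points write $\ell=\psi+\eta$, where $\psi=\beta Uz+\text{const}$ and $\|\eta\|_\infty\le\epsilon\|z\|_1$.

Fix one subtree $S$, and let $o$ be its endpoint on $e$. The slope formula for $Uz$ gives, on $S$,

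$$\ell=\psi(o)\mathbf 1+A\ell+\eta,\qquad A=\beta g\operatorname{diag}(m).$$

A function on $S$ that vanishes at $o$, extended by zero, vanishes on all of $e$. Lemma S1 for both $w$ and $w'$, together with (S3), shows that $A$ has norm at most $r<1$ on $\ell^2(m)$.

The entries of $A$ are nonnegative, and hence so are those of $(I-A)^{-1}$. With $\phi=(I-A)^{-1}\mathbf 1$, we obtain

$$|\ell_\mu-\psi(o)\phi_\mu|\le\|\eta\|_\infty\phi_\mu,\qquad\sum_{\mu\in S}m_\mu\phi_\mu\le\frac{m(S)}{1-r}.$$

Since $z_\mu=m_\mu\ell_\mu$, this yields

$$\sum_{\mu\in S}|z_\mu|\le|z(S)|+\frac{2\|\eta\|_\infty m(S)}{1-r}.$$

Adding the inequalities for $S_1$ and $S_2$ gives $\|z\|_1\le2|z(S_1)|+\frac25\|z\|_1$. By Lemma S2, $|w(S_1)-w'(S_1)|\ge\gamma/4$.

Each edge therefore receives at most $1+4/\gamma\le5/\gamma$ attractors. There are fewer than $2K$ edges. ∎

## III. Regular hierarchies

In this section we use the masses $m=\beta w$. For a node $u$ of level $l$, write $\Delta_u=\Delta_l$, with $\Delta_0=0$. The fixed-point equation reads

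$$\log m_\mu=h+\sum_{u\ni\mu}\Delta_u\,m(u).$$

The *field* $h_u$ is $h$ plus the part of this sum over $u$ and its ancestors. We will use the identity $R_{l-1}=\Delta_{l-1}+R_l/b_l$.

### A. Reduction to the recursion

Call a non-root node $u$ heavy if the branch at its parent that contains $u$ is heavy. On that branch, based at the parent, $g=\sum_{u'\subseteq u}\Delta_{u'}\mathbf 1_{u'}\mathbf 1_{u'}^\top$ has constant row sums $N_lR_l$, where $l$ is the level of $u$. By (S3), a node with uniform masses is heavy exactly when $R_l\,m(u)>1$.

On $u$, the fixed-point equation is $\log m=h_{\rm parent}\mathbf 1+gm$. For a given parent field it has at most one non-heavy solution. Indeed, the logarithm of the ratio of two solutions extends to a function $\psi$ on the branch that vanishes at the parent. If $\psi$ were positive at a pattern, testing with $\psi_+$ as in (S4) would make one of the solutions heavy. The negative part is treated in the same way.

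The automorphisms of the subtree act transitively on its patterns. By uniqueness, a non-heavy node therefore has uniform masses, with

$$R_l\,m(u)=T\big(R_lN_le^{h_{\rm parent}}\big). \tag{S6}$$

Now let $w$ be weakly stable. If its core contains the root, no node of level $1$ is heavy, and (S6) shows that $w$ is uniform.

Otherwise, let $p$ be the point of the core nearest to the root. Let $v$, of level $k$, be the node for which $p\in(\operatorname{parent}(v),v]$. No node is heavy except possibly $v$ and its ancestors, because the other branches omit $p$. The parent of $v$ is outside the core, so it has a heavy branch. This branch contains $p$, so $v$ is heavy.

By (S6), $m$ is uniform on $v$ and on each shell, and $s=m(v)>1/R_k$. Setting $M_l=m(v_l)$ and $Z_l=R_lN_le^{h_{v_{l-1}}}$ gives exactly (4), with $M_0=\beta$. This proves part 3 of Theorem 4, given parts 1 and 2.

Conversely, we check that (4) is defined for every $s>1/R_k$. Put $y_l=T(Z_l)$. We claim that $Z_l<1/e$ and $y_l<R_lM_l$. Both hold for $l=k$.

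If they hold for $l\ge2$, then $M_{l-1}>b_ly_l/R_l$. With $x=b_lR_{l-1}y_l/R_l$, Eq. (4) gives $Z_{l-1}<xe^{-x}$. Thus $Z_{l-1}<1/e$ and $y_{l-1}<x<R_{l-1}M_{l-1}$, as claimed.

The same inequality says that the mass per pattern in a shell, $y_l/(R_lN_l)$, decreases strictly toward the root. It is also smaller than $s/N_k$. Reversing the derivation of (4) shows that $w^{v,s}$ is a fixed point at $\beta=M_0(s)$.

### B. Stability along a branch

For vectors supported on a node $u$, define

$$Q_u(z)=\sum_{\mu\in u}\frac{z_\mu^2}{m_\mu}-\sum_{u'\subseteq u}\Delta_{u'}z(u')^2.$$

By (2), a fixed point is an attractor when $Q_{v_0}$ is positive definite on vectors of zero sum. It is weakly stable when this form is nonnegative there.

Suppose a node $u$ has uniform masses. On vectors of zero sum, $Q_u$ is the sum of the forms of its children. It is therefore nonnegative exactly when the children are not heavy, and positive exactly when that inequality is strict. At equality, its null vectors are the zero-sum vectors that are constant on each child. Applied to the root, this proves part 1. Applied to $v$, it gives the condition $s\le s_k^+$ and the modes in part 4.

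The constant vector is an eigenvector of $Q_u$ for such a node. So when $s\le s_k^+$, the minimum of $Q_v$ subject to $z(v)=\alpha$ is $-\pi_k\alpha^2$, where $\pi_k=R_k-1/s>0$.

The forms of the siblings of $v_l$ are positive definite, since $y_l<1$. Distributing a total $\alpha$ among these siblings costs at least $\alpha^2/\chi_l$, and this minimum is attained, where

$$\chi_l=\frac{b_l-1}{R_l}\,\frac{y_l}{1-y_l}.$$

Suppose inductively that the minimum of $Q_{v_l}$ at total $\alpha$ is $-\pi_l\alpha^2$. The minimum of $Q_{v_{l-1}}$ subject to $z(v_l)=\alpha$ and $z(v_{l-1})=\tau$ is then

$$-\pi_l\alpha^2+\frac{(\tau-\alpha)^2}{\chi_l}-\Delta_{l-1}\tau^2.$$

Taking $\tau=0$ shows that weak stability requires $\chi_l\pi_l\le1$. If the inequality is strict, nonnegativity or positivity on vectors of zero sum passes to $v_{l-1}$, and minimizing over $\alpha$ gives

$$\pi_{l-1}=\frac{\pi_l}{1-\chi_l\pi_l}+\Delta_{l-1}. \tag{S7}$$

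If $\chi_l\pi_l=1$, the expression is unbounded below at $\tau=1$. For $l\ge2$ this contradicts weak stability, since the total $\tau$ can be compensated outside $v_{l-1}$ at a fixed cost.

Differentiating (4) shows that $-d\log Z_l/dM_l$ obeys the same recursion as $\pi_l$, with the same initial value, and that

$$M_{l-1}'=(1-\chi_l\pi_l)M_l'.$$

We obtain the following criterion.

- The state is an attractor exactly when $s<s_k^+$ and $M_l'>0$ for all $l\ge0$.
- It is weakly stable exactly when $s\le s_k^+$, $M_l'>0$ for all $l\ge1$, and $M_0'\ge0$.

We also record a localization estimate. For a weakly stable state, (S7) gives $\chi_l\le1/\pi_l-1/\pi_{l-1}$ for $l\ge2$, and $\chi_1\le1/\pi_1$. Moreover, $M_{l-1}-M_l\le\chi_l$ and $\pi_l\ge\Delta_l+\dots+\Delta_{k-1}$. Summing gives

$$0\le\beta-M_l\le\frac1{\Delta_l+\dots+\Delta_{k-1}}\qquad(1\le l<k). \tag{S8}$$

### C. Convexity and uniqueness at each node

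The two solutions of $xe^{-x}=Z$ also underlie the analysis of the Potts and three-pattern cases [5,8]. We need the following property of their sum.

**Lemma S3.** *Let $y<1<t$ be the two solutions of $xe^{-x}=Z$. Then $y$ and $t+y$ have positive second derivatives in $Z\in(0,1/e)$.*

*Proof.* Direct differentiation gives $y''=y^2(2-y)/[Z^2(1-y)^3]>0$.

Put $t-y=2\omega$. Then

$$A:=\frac{t+y}2=\omega\coth\omega,\qquad P:=\sqrt{ty}=\frac{\omega}{\sinh\omega},\qquad Z=Pe^{-A}.$$

The function $A$ has positive derivative in $\omega$, and

$$-\frac{dP}{dA}=\frac{\omega\cosh\omega-\sinh\omega}{\sinh\omega\cosh\omega-\omega}=\frac{\int_0^\omega x\sinh x\,dx}{\int_0^\omega2\sinh^2x\,dx}.$$

This is a weighted average over $(0,\omega)$ of the positive decreasing function $x/(2\sinh x)$, so it is positive and decreasing. Thus $P$ is decreasing and convex in $A$. It follows that $Z=Pe^{-A}$ has negative first and positive second derivative in $A$. The same holds for its inverse function. ∎

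Let $I_k=(1/R_k,\infty)$ and $I_{l-1}=\{s\in I_l:M_{l-1}'(s)>0\}$. We prove the following by downward induction on $l\ge1$.

> $I_l$ is a half-line $(s_l,\infty)$. On it $Z_l'<0$, and $Z_l\to0$ as $s\to\infty$. As a function of $Z_l$, the mass $M_{l-1}$ has positive second derivative.

For $l=k$, we have $R_kM_{k-1}=(t+y)+(b_k-2)y$ with $t=R_ks$, so Lemma S3 applies.

Assume the statement for $l$. Since $M_{l-1}\ge s$, the mass $M_{l-1}$ tends to infinity as $Z_l\to0$. By strict convexity, its derivative in $Z_l$ is negative exactly on a nonempty initial interval. Hence $I_{l-1}$ is a half-line, and on it $Z_l$ is a decreasing convex function of $M_{l-1}$.

If $l\ge2$, then $Z_{l-1}$ is a positive multiple of the product of this function and $e^{-\Delta_{l-1}M_{l-1}}$. So $Z_{l-1}$ has negative first and positive second derivative in $M_{l-1}$, and it tends to zero. Its inverse function has the same signs of derivatives. Adding the convex function $(b_{l-1}-1)T(Z_{l-1})/R_{l-1}$ gives $M_{l-2}$ and completes the induction.

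In particular $I_0$ is a half-line, and $s_k^-=s_0$.

Next consider the endpoints. Suppose $s_l>s_{l+1}$ for some $1\le l<k$. At $s_l$ we have $M_l'=0$, and hence $(\log Z_l)'=(\log Z_{l+1})'<0$. Thus $M_{l-1}'=\chi_l(\log Z_l)'<0$ there, which forces $s_{l-1}>s_l$.

Consequently, either $s_0=1/R_k$, or $s_0>s_1$ and $M_0'(s_0)=0<M_0''(s_0)$. Together with the criterion of Sec. III B, this proves part 2.

As $s\downarrow1/R_k$, we have $dy/dt\to-1$, so $M_{k-1}'\to2-b_k$. The case $s_0=1/R_k$ therefore requires $b_k=2$. In this limit the masses become uniform on the parent, with total $b_k/R_k$, which is the endpoint of the parent's branch. This proves part 4 and completes the proof of Theorem 4. ∎

To see that all nodes can carry attractors at once, fix $L$, take $b_l=b\to\infty$ and $\Delta_l=1$, and let $\beta=\sqrt b$. Then $1\le R_l\le2$. For $s\in[\sqrt b/2,2\sqrt b]$, each $Z_l$ is smaller than any negative power of $b$. So $M_0=s+o(1)$ and $M_l'=1+o(1)$, while $s_k^+\ge b/2$ and $b/R_1\ge b/2$. Theorem 4 gives an attractor at every node.

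### D. Proof of Theorem 5

The lower bound is immediate. A global maximizer $w$ is interior and weakly stable. By Theorem 4, it is a mixture $w=\sum_{l\le k}\lambda_lu_l$ of the uniform distributions $u_l$ on the blocks $v_l$.

Let $E_l=\frac12u_l^\top Gu_l$ and $\mathcal F_l=\beta\Phi_l=\beta E_l+\log N_l$. Since $Gu_l$ is constant on $v_l$, we have $u_i^\top Gu_j=2E_{i\wedge j}$, where $i\wedge j=\min(i,j)$.

Draw $i,j$ independently from $\lambda$. Using $H(w)\le H(\lambda)+\mathbb E\log N_i$, we obtain

$$\beta\Phi_\beta(w)\le\mathbb E\mathcal F_{i\wedge j}+H(\lambda)-\tfrac12\mathbb E|\log N_i-\log N_j|.$$

The last expectation is at least $(\log2)\,\mathbb E|i-j|$. For each fixed $j$, Gibbs' inequality gives

$$H(\lambda)\le\tfrac{\log2}2\,\mathbb E_i|i-j|+\log\sum_{n\in\mathbb Z}2^{-|n|/2}.$$

The sum equals $3+2\sqrt2$. Averaging over $j$ yields

$$\beta\Phi_\beta(w)\le\mathbb E\mathcal F_{i\wedge j}+\log(3+2\sqrt2), \tag{S9}$$

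which proves the theorem. ∎

## IV. Continuum limit of a regular hierarchy

### A. The limiting recursion

Equation (5) is Eq. (4) with $\Delta_l=1$, $R_l=b/(b-1)$ and $t=R_ks$. The argument of Sec. III A shows that it is defined for $t\ge1$, with $Y_n<1/e$ when $t>1$.

If $X_n\le\log b$ for all $n$, then $Y_n$ is nondecreasing and $X_n\to\infty$, a contradiction. So $X_n$ eventually exceeds $\log b$, and $Y_n$ decays geometrically, locally uniformly in $t$. Hence $\kappa$ is finite, continuous and greater than $\log b$.

In the finite hierarchy, multiply all $\Delta_l$ by $L/q'(\sigma)$ and divide all masses by the same factor. This preserves (4). The total mass becomes $\theta=\hat\beta q'(\sigma)$, and the $\Delta_l$ and $R_l$ are bounded above and below by positive constants.

Regard all quantities as functions of $t=R_ks$. For each fixed $n$, we have $M_{k-n}\to X_n$ and $Z_{k-n}\to Y_n$, locally uniformly for $t\ge1$ and with derivatives for $t>1$. Also $R_ks_k^+\to b$. Iterating (4) gives

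$$Z_l=Z_k\,\frac{R_l}{R_k}\,b^{k-l}\exp\Big(-\sum_{j=l}^{k-1}\Delta_jM_j\Big). \tag{S10}$$

### B. Necessity

Suppose level $k$ carries a weakly stable state with parameter $t_L$. Along a subsequence, $t_L\to t\in[1,b]$. By (S8), $0\le\theta-M_{k-n}\le C/n$, so $\theta=\kappa(t)$.

By Theorem 4, every $M_l$ is increasing beyond $t_L$. Hence every $X_n$ is nondecreasing on $[t,\infty)$. Thus $t_-$ exists, $t_-\le t\le b$, and $\kappa_-\le\theta\le\kappa_+$.

Next insert $Z_l<1/e$ and $M_j\le\theta$ into (S10), with $l=\lfloor uL\rfloor+1$. Taking logarithms and dividing by $L$ gives the non-strict form of (7).

### C. The equilibrium level and the constants

Let $q$ be strictly concave, and let $\sigma\in(0,1)$ satisfy $\hat\beta q'(\sigma)=2\log b$. Uniformly in $l$,

$$\mathcal F_l=L\big[(1-l/L)\log b+\hat\beta q(l/L)/2\big]+O(1).$$

The bracket has its unique maximum at $l/L=\sigma$, and $|\mathcal F_{l+1}-\mathcal F_l|=O(1)$.

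Let a global maximizer have level $k$. By (S8), there is a constant $n$ such that either $k\le n$ or $w(v_{k-n})\ge3/4$. Each $u_l$ with $l\le k-n-3$ gives weight at most $1/8$ to $v_{k-n}$. In either case, $\lambda$ gives weight at least $1/2$ to the levels in $[k-n-2,k]$.

By (S9), $\mathbb E(\max_l\mathcal F_l-\mathcal F_{i\wedge j})=O(1)$. It follows that $\max_l\mathcal F_l-\mathcal F_k=O(1)$, and therefore $k/L\to\sigma$.

Apply Sec. IV B to the maximizers for one such choice of $q,\sigma,\hat\beta$. This shows that $t_-$ exists, that $t_-\le b$, and that $\kappa_-\le2\log b$.

At $t=b$, the sequence $X_n$ increases strictly from $X_0=b-1$, so $\kappa_+>b-1$. This exceeds $2\log b$ for $b\ge4$. For $b=3$, the bound $T(Y)\ge Y$ gives $X_1\ge2+4e^{-3}>2.199>2\log3$. For $b=2$, Eq. (5) gives the following rounded values.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
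| $X_n$ | 1 | 1.203 | 1.302 | 1.351 | 1.375 | 1.387 | 1.393 |
| $Y_n$ | 0.2707 | 0.1625 | 0.0884 | 0.0458 | 0.0232 | 0.0116 | 0.0057 |

So $X_6>1.39>2\log2$. Hence $\kappa_+>2\log b$ for every $b\ge2$.

### D. Sufficiency

We first control derivatives. Fix $t>1$, and suppose that $Z_{k-n}\le Ce^{-cn}$ uniformly in $L$ and $n<k$. Then $\chi_{k-n}$ obeys a bound of the same form. The linearization of (4) is

$$M_{l-1}'=M_l'+\chi_l(\log Z_l)',\qquad(\log Z_{l-1})'=(\log Z_l)'-\Delta_{l-1}M_{l-1}'.$$

It gives

$$|M_{k-n-1}'-M_{k-n}'|\le C(n+1)e^{-cn}\max_{j\le n}|M_{k-j}'|. \tag{S11}$$

The coefficients are summable. So the derivatives are uniformly bounded, and their increments have uniformly small tails. The same estimate holds for (5), locally uniformly in $t>1$. Thus $\kappa$ is $C^1$ on $(1,\infty)$ and $X_n'\to\kappa'$.

Now assume (6) and (7), and put

$$\Lambda=\min_{0\le u\le\sigma}\frac{q(\sigma)-q(u)}{(\sigma-u)\,q'(\sigma)},$$

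where the quotient is $1$ at $u=\sigma$. Since $\theta>\kappa_->\log b$, condition (7) gives $\theta\Lambda>\log b$.

The function $\kappa$ is nondecreasing on $[t_-,b]$. By continuity and the mean value theorem, we can choose $t_-<t_1<t_2<b$ with

$$\kappa(t_1)<\theta<\kappa(t_2),\qquad\kappa(t_1)\Lambda>\log b,\qquad\kappa'(t_1)>0.$$

Choose $\theta_1<\kappa(t_1)$ with $\theta_1\Lambda>\log b$. There is a fixed $n_0$ such that $M_{k-n}(t_i)\ge\theta_1$ for $i=1,2$, all $n\ge n_0$ and all large $L$.

The difference quotients of $q$ are uniformly continuous. Hence the average of $\Delta_l,\dots,\Delta_{k-1}$ is at least $\Lambda-o(1)$, uniformly in $l$. Equation (S10) now gives $Z_{k-n}(t_i)\le Ce^{-cn}$. Combining this with (S11) and the convergence at fixed $n$, we obtain

$$M_0(t_i)\to\kappa(t_i),\qquad\max_{n\le k}|M_{k-n}'(t_1)-X_n'(t_1)|\to0.$$

At $t_1>t_-$, all $X_n'$ are nonnegative, so $(\log Y_n)'<0$ for all $n$. Therefore $X_n'(t_1)$ decreases to $\kappa'(t_1)>0$. For large $L$, all $M_l'(t_1)$ are then positive, and

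$$R_ks_k^-<t_1<t_2<R_ks_k^+,\qquad M_0(t_1)<\theta<M_0(t_2).$$

By Theorem 4, every node of level $k$ carries an attractor. This completes the proof of Theorem 6. ∎
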